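# The roughest shift of the integer-valued Gaussian free field and the KT transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a Gaussian free field on $\{-n,\dots,n\}^2$ with zero boundary values and inverse temperature $\beta$, and condition its value at each site $v$ to lie in $a(v)+\mathbb Z$. Garban and Sepúlveda proved that for small $\beta$ the variance at the origin is at least $c\log n$, whatever the shift $a$. How large can a well-chosen shift make this variance? We answer up to powers of $\log n$. The answer changes exactly at the roughening point $\beta_c$ of the unshifted field.

- If $\beta\le\beta_c$, every shift gives a variance at most $C(\log n)^5$. The proof compares two estimates on the probability that two independent samples stay close along a path.
- If $\beta>\beta_c$, an explicit shift with values in $\{0,\frac12\}$ gives a variance at least $cn/\log n$, and no shift gives more than $Cn$.

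The constants depend on $\beta$. Uniformly for $\beta$ in compact sets, the largest variance is $1+n/\xi$ up to powers of $\log n$, where $\xi$ is the correlation length of the dual Villain model.

## 1. Introduction

### 1.1. Main result

Let $n\ge2$ and $\Lambda=\{-n,\dots,n\}^2$. A **shift** is a function $a:\Lambda\to\mathbb R$ that vanishes on $\partial\Lambda$. The **$a$-shifted integer-valued Gaussian free field** ($a$-IV-GFF) of [GS, Definition 1.7] is the probability measure
$$\mathbb P^a[\phi]\propto\exp\Big(-\frac\beta2\sum_{u\sim v}(\phi(u)-\phi(v))^2\Big),\qquad \phi\in a+\mathbb Z^\Lambda,\quad \phi|_{\partial\Lambda}=0,$$
where each edge is counted once. We study
$$V_n(\beta):=\sup_a\ \mathrm{Var}^a[\phi(0)].$$

There is $\beta_c\in(0,\infty)$ such that the unshifted variance $\mathrm{Var}^0[\phi(0)]$ is of order $\log n$ for $\beta\le\beta_c$ and bounded for $\beta>\beta_c$ [FS, AHPS, L1]. This is the Kosterlitz–Thouless (KT) roughening transition. We show that $V_n$ has a transition at the same point, in the opposite direction.

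**Theorem 1.1.** *For each $\beta>0$ there are $c,C\in(0,\infty)$ such that the following holds for all $n\ge2$.*

*(a) If $\beta\le\beta_c$, then for every shift $a$,*
$$c\log n\le \mathrm{Var}^a[\phi(0)]\le C(\log n)^5 .$$

*(b) If $\beta>\beta_c$, then*
$$c\,\frac n{\log n}\le V_n(\beta)\le Cn .$$
*The lower bound holds for a shift that alternates between $0$ and $\frac12$ on concentric square annuli of width of order $\log n$.*

The lower bound in (a) follows from known results (see Section 2.2) and is stated for comparison.

The next statement also covers the near-critical window. Let $\mathfrak m=\mathfrak m(\beta)=1/\xi$ be the mass of the dual Villain model, defined in Section 2.3. It vanishes exactly when $\beta\le\beta_c$.

**Theorem 1.2.** *For each compact $J\subset(0,\infty)$ there are $c,C\in(0,\infty)$ such that, for all $\beta\in J$ and $n\ge2$,*
$$c\Big(1+\frac{\mathfrak m n}{\log n}\Big)\le V_n(\beta)\le C\Big(1+\frac{\mathfrak m n}{\log n}\Big)(\log n)^5 .$$

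We record two consequences. The first concerns the usual integer-valued field and includes tilted boundary conditions of every slope.

**Corollary 1.3.** *Let $\beta\le\beta_c$ and $f\in\mathbb R^\Lambda$. Let $h\in\mathbb Z^\Lambda$ have arbitrary fixed boundary values and weight $\exp(-\frac\beta2\|\nabla h\|^2+\langle f,h\rangle)$. Then $\mathrm{Var}[h(0)]\le C(\beta)(\log n)^5$.*

Indeed, let $u$ have the same boundary values as $h$ and solve $-\beta\Delta u=f$ in the interior. Then $h-u$ is a shifted IV-GFF.

The second concerns statistical reconstruction. Let $\varphi$ be a real-valued GFF on $\Lambda$ with zero boundary values and inverse temperature $1$. Given $e^{iT\varphi}$, the field $\frac T{2\pi}\varphi$ is a shifted IV-GFF at $\beta=4\pi^2/T^2$ [GS, Lemma 2.8]. The shift has full support modulo $1$, and the variance is continuous in the shift. This gives the following.

**Corollary 1.4.** *The essential supremum of $\mathrm{Var}[\varphi(0)\mid e^{iT\varphi}]$ is at most $C(T)(\log n)^5$ if $T\ge2\pi/\sqrt{\beta_c}$. It is at least $c(T)\,n/\log n$ if $0<T<2\pi/\sqrt{\beta_c}$.*

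### 1.2. Known bounds for integer-valued fields

Fröhlich and Spencer [FS] proved delocalisation for $a=0$ and small $\beta$. Garban and Sepúlveda extended the logarithmic lower bound to all shifts [GS, Theorem 1.8]. An inequality of Regev and Stephens-Davidowitz [RS], brought to this subject in [AHPS], shows that $a=0$ minimises the variance. Together with the dichotomy of Lammers [L1], this settles the order of the *smallest* variance at every $\beta$. See [OS] for lower bounds on tilted surfaces.

Upper bounds have been confined to symmetric situations. For $a=0$, Gaussian domination [FP] gives $O(\log n)$. Gaussian scaling limits for $a=0$ were obtained at high temperature in [BPR], and throughout the rough phase in the preprint [O]. The logarithmic upper bounds of [DHLRR, DKMO] for six-vertex height functions use flat boundary conditions and lattice symmetries. The mass of the XY model was recently related to the surface tension of its dual height function in [DL].

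A general shift has no symmetry, and Theorem 1.1(b) shows that Gaussian domination can fail by a factor $n^{1-o(1)}$. We know of no earlier sublinear upper bound on $V_n(\beta)$ at any $\beta$.

### 1.3. Motivations behind this question

1. *The room left in the delocalisation theorem.* Theorem 1.1(a) says that, in the whole rough phase, there is no shift for which the pointwise bound of [GS, Theorem 1.8] can be improved by more than a factor $C(\log n)^4$.

2. *The predicted behaviour at low temperature.* In [GS, Remark 1.9] it is suggested that, for large $\beta$, some shift has variance at least $(0.49)^2n$. Theorem 1.1(b) confirms the exponent, shows that it is the largest possible, and identifies the exact range of $\beta$ where it occurs. We do not decide whether the logarithm can be removed. Section 6 explains why we expect that it cannot.

3. *Reconstruction from an atypical observation.* The conditional variance in Corollary 1.4 has mean $O(\log n)$ at every $T$. The corollary determines when this remains true, up to logarithms, for all observations at once.

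### 1.4. Idea of the proof

Both main arguments exchange pieces between two independent fields.

For the **lower bound**, we place half-integer steps on $M$ concentric rings. We share the rings between two fields and decompose their difference into strands. If the rings are at distance $C\xi\log n$, then with high probability no strand joins two of them. Each ring can then be moved from one field to the other at no cost. This produces $M$ independent signs, each multiplying a number of modulus at least $\frac12$. The reversal of strands is adapted from the XY model [Ri, EL].

For the **upper bound**, let $p$ be the probability that two independent samples have gradients at most $K\asymp\log n$ and differ by $O(K)$ along some path from the origin to the boundary.

- Insert a vortex pair of charge $K$ in one sample and the opposite pair in the other. By [RS], the cost is controlled by the unshifted model. A cluster swap then removes the vortices and leaves such a path. This gives $p\ge\exp(-CK^2(\mathfrak mn+\log n))$.
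- The same swaps express the squared modulus of the Laplace transform of $\phi(0)$ through a product of cosines. This gives, in essence, $p\le2\exp(-c\,\mathrm{Var}^a[\phi(0)]/K^2)$.

Cluster swapping is due to Sheffield [Sh]; see also [CP]. The use of positive harmonic functions to study a zero-free generating function follows Michelen and Sahasrabudhe [MS].

## 2. Preliminaries

From now on $\beta$ ranges over a compact set $J\subset(0,\infty)$. Constants $c,C$ depend only on $J$.

### 2.1. Forms and partition functions

A **form** is an antisymmetric function $g$ on the oriented edges of $\Lambda$ that vanishes on the edges along $\partial\Lambda$. Norms and scalar products count each edge once. Let $\Lambda^*$ be the grid formed by the $4n^2$ unit faces of $\Lambda$. We identify faces with their centres.

Write $dg(f)$ for the counterclockwise sum of $g$ around the face $f$. We also view $g$ as a flow on $\Lambda^*$ with net outflow $dg(f)$ at $f$. One has $\sum_f dg(f)=0$. Moreover $dg=0$ if and only if $g$ is the gradient of a function vanishing on $\partial\Lambda$, and we then call $g$ *closed*.

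For a form $\alpha$, and for $q:\Lambda^*\to\mathbb Z$ with zero sum, put
$$\Theta(\alpha)=\sum_{k\in\mathbb Z^\Lambda,\ k|_{\partial\Lambda}=0}e^{-\frac\beta2\|\nabla k+\alpha\|^2},\qquad Z_a(q)=\sum_{g\equiv\nabla a\ (\mathrm{mod}\ 1),\ dg=q}e^{-\frac\beta2\|g\|^2}.$$
Thus $Z_a(q)=\Theta(\nabla a+\omega)$ for any integer form $\omega$ with $d\omega=q$, and $Z_a(0)$ normalises $\mathbb P^a$. For faces $x\neq y$ we write $q_{xy}=\mathbf 1_x-\mathbf 1_y$.

### 2.2. An inequality for Gaussians on lattices

The main inequality of [RS], applied to the lattice of integer gradients, states that for all forms $\alpha,\gamma$,
$$\Theta(\alpha+\gamma)\,\Theta(\alpha-\gamma)\,\Theta(0)^2\ \ge\ \Theta(\alpha)^2\,\Theta(\gamma)^2. \tag{2.1}$$

Take $\alpha=\nabla a$ and $\gamma=\frac s\beta\nabla(-\Delta)^{-1}\mathbf 1_0$. Completing the square turns (2.1) into
$$\mathbb E^a[e^{s\phi(0)}]\,\mathbb E^a[e^{-s\phi(0)}]\ge\mathbb E^0[e^{s\phi(0)}]^2 .$$
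At second order in $s$ this gives
$$\mathrm{Var}^a[\phi(0)]\ge\mathrm{Var}^0[\phi(0)].\tag{2.2}$$
For $\beta\le\beta_c$, the right side is at least $c\log n$ by [L1, Theorems 4 and 5]. This is the lower bound in Theorem 1.1(a).

Next, take $\alpha=j\gamma$ for $j=1,\dots,K-1$. The resulting bounds on second differences of $\log\Theta(j\gamma)$ sum to $\Theta(K\gamma)/\Theta(0)\ge(\Theta(\gamma)/\Theta(0))^{K^2}$. One more application of (2.1) yields, for every shift $a$ and integer $K\ge1$,
$$\frac{Z_a(Kq)\,Z_a(-Kq)}{Z_a(0)^2}\ \ge\ \Big(\frac{Z_0(q)}{Z_0(0)}\Big)^{2K^2}. \tag{2.3}$$

### 2.3. The Villain model and its mass

For a finite subgraph $S$ of the dual lattice, let $G_S(x,y)=\langle\cos(\theta_x-\theta_y)\rangle_S$ be the two-point function of the Villain model on $S$. We use free boundary conditions and inverse temperature $1/\beta$, so the edge weight is proportional to $\sum_ke^{-\beta k^2/2}e^{ik\theta}$. Integrating out the angles gives
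$$G_{\Lambda^*}(x,y)=Z_0(q_{xy})/Z_0(0).$$

We use three standard facts. The first two are Ginibre–Griffiths inequalities for the XY model [EL], which pass to the Villain model by [AHPS, Appendix A]. The third is the Lieb–Rivasseau inequality [AHPS, Theorem 1.6].

- $G_S$ increases with $S$. We call its infinite-volume limit $G$.
- $G(x,z)\ge G(x,y)G(y,z)$.
- If $B$ is the box of radius $r$ around $x$ and $z\notin B$, then $G(x,z)\le\sum_{\|y-x\|_\infty=r}G_B(x,y)G(y,z)$.

The **mass** is $\mathfrak m=\lim_k-\frac1k\log G(x,x+ke_1)$. By [AHPS, Theorem 1.4] and [L2, Theorem 2], it vanishes if and only if the unshifted field is delocalised, that is, if and only if $\beta\le\beta_c$.

The second fact gives $G(x,x+ke_1)\le e^{-\mathfrak mk}$. Comparison with a single edge then gives $\mathfrak m\le\beta/2$. Applying the second fact with $z$ the mirror image of $x$ in a coordinate line through $y$, we obtain
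$$G_{\Lambda^*}(x,y)\le e^{-\mathfrak m\|x-y\|_\infty}. \tag{2.4}$$

Iterating the third fact shows that $\sum_{\|y-x\|_\infty=r}G_B(x,y)\ge e^{-\mathfrak mr}$. Hence, whenever $B\subset\Lambda^*$,
$$\max_{\|y-x\|_\infty=r}G_{\Lambda^*}(x,y)\ge \frac{e^{-\mathfrak m r}}{8r}. \tag{2.5}$$

### 2.4. Two estimates on Green's functions

Let $\mathsf g$ be the Green's function of the torus $(\mathbb Z/4n\mathbb Z)^2$. We use the classical bounds
$$|\nabla\mathsf g(z)|\le \frac C{1+|z|},\qquad|\nabla\nabla\mathsf g(z)|\le \frac C{(1+|z|)^2}.$$
We also use that $-\nabla\mathsf g$ converges, as $n\to\infty$, to the unit current from the origin to infinity in $\mathbb Z^2$. By the first bound, the convergence is uniform.

For an edge $e$, let $v_e$ be the function vanishing on $\partial\Lambda$ such that $\langle\nabla u,\nabla v_e\rangle=\nabla u(e)$ for all $u$ vanishing on $\partial\Lambda$. Then $\nabla v_e$ is the orthogonal projection of a unit vector. By odd reflection, $v_e$ is a sum of four dipole potentials on the torus. Therefore, for an absolute constant $C_0$,
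$$\|\nabla v_e\|\le1,\qquad\|\nabla v_e\|_1\le 2C_0\log n. \tag{2.6}$$

Let $\iota$ be the unit electric current from $x$ to $y$ in $\Lambda^*$. It is the form with $d\iota=q_{xy}$ that is orthogonal to all closed forms.

**Lemma 2.1.** *There is an absolute integer $r_0\ge2$ with the following property. Suppose $x$ and $y$ are at distance at least $r_0$ from each other and from $\partial[-n,n]^2$. Then $\sum_{e\in f}|\iota(e)|\le0.6$ for every face $f\ne x,y$, and $|\iota(e)|\le0.3$ for every edge.*

**Proof.** The unit current from the origin in $\mathbb Z^2$ is an average of paths along which the potential is strictly monotone. A vertex $z\neq0$ and its three rotations by right angles have the same potential, so each path visits at most one of the four. By symmetry, the current through $z$ is at most $\frac14$. The absolute currents on its four edges therefore sum to at most $\frac12$.

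By even reflection, $\iota$ is a signed sum of eight translates of $\nabla\mathsf g$, whose sources are at mutual distance at least $r_0$. At a given face, at least seven of them contribute $O(1/r_0)$. Since $n\ge r_0$, the first claim follows for large $r_0$. The second follows because every edge borders a face other than $x,y$, where inflow equals outflow. ∎

## 3. There is always a linear bound

We start with the upper bound in Theorem 1.1(b). An analogous bound for random graph homomorphisms appears in [BHM].

**Proposition 3.1.** *We have $\frac14\le V_n(\beta)\le Cn$.*

**Proof.** For $a=\frac12\mathbf 1_0$, the variable $\phi(0)$ is symmetric and takes values in $\mathbb Z+\frac12$. This gives the lower bound.

For the upper bound, contract $\partial\Lambda$ to one vertex and fix an edge $uv$. The field $\psi=\phi-\phi(v)$ is pinned at $v$ only, and its weight satisfies the FKG lattice condition. Its value at the contracted vertex is $-\phi(v)$. Hence $\mathrm{Cov}(\psi(u),-\phi(v))\ge0$, and
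$$\mathrm{Var}^a[\phi(u)]\le\mathrm{Var}^a[\phi(v)]+\mathrm{Var}^a[\psi(u)]. \tag{3.1}$$

The law of $\psi(u)$ is $p(t)\propto e^{-\beta t^2/2}w(t)$ on a coset of $\mathbb Z$. Here $w(t)$ is the total weight of the functions with $(\psi(v),\psi(u))=(0,t)$, computed without the edge $uv$. Weights do not change when $1$ is added to a function.

Apply the four functions theorem [AD] to the two sets of functions where $(\psi(v),\psi(u))$ equals $(0,t+1)$ and $(1,t)$. Their pointwise minima have values $(0,t)$ and their maxima have values $(1,t+1)$. We obtain $w(t+1)w(t-1)\le w(t)^2$, that is,
$$p(t+1)p(t-1)\le e^{-\beta}p(t)^2 .$$
If $t_*$ maximises $p$, it follows that $p(t_*\pm k)\le e^{-\beta k(k-1)/2}$ for $k\ge1$. So $\mathrm{Var}^a[\psi(u)]\le C$. Summing (3.1) along $n$ edges from the boundary to the origin finishes the proof. ∎

## 4. Localisation regime

In this section we prove the lower bounds in Theorems 1.1(b) and 1.2.

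### 4.1. Two fields differ along strands

Put $\varrho=e^{-\beta/2}$. For real $t$, Jacobi's triple product reads
$$\sum_{k\in\mathbb Z}\varrho^{(k+t)^2}z^k=\varrho^{t^2}\prod_{j\ge1}(1-\varrho^{2j})(1+\varrho^{2j-1+2t}z)(1+\varrho^{2j-1-2t}z^{-1}).$$
We interpret it on a dual edge whose flow lies in $t+\mathbb Z$, with $t\in[0,1)$. The edge carries forward **arrows** with activities $\varrho^{2j-1+2t}$ and backward arrows with activities $\varrho^{2j-1-2t}$, for $j\ge1$. The weight of a finite set of arrows is the product of their activities. Its flow is $t$ plus the net number of forward arrows. Summing over the sets with a given flow recovers the Gaussian weight, up to a factor that depends only on $t$ and $\beta$.

Fix two shifts $a,a'$, a set $\mathcal T$ of faces, and a set $\mathcal R$ of dual edges with both endpoints in $\mathcal T$. Assume that $\nabla a\equiv\nabla a'\pmod1$ off $\mathcal R$. Let $q,q'$ be supported in $\mathcal T$. We expand $Z_a(q)Z_{a'}(q')$ as a sum over pairs $(g,g')$, and represent these flows off $\mathcal R$ by sets of arrows $A,A'$.

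Form a directed multigraph from the arrows of $A\setminus A'$ and the reversed arrows of $A'\setminus A$. Its flow is $g-g'$ off $\mathcal R$. At each face $f\notin\mathcal T$, the numbers of incoming and outgoing edges are therefore equal, say to $k_f$. Choose a pairing between them, and give each pairing the weight $1/k_f!$.

A **strand configuration** consists of the values of $g,g'$ on $\mathcal R$, the sets $A,A'$, and the pairings. The total weight of the configurations with sources $(dg,dg')=(q,q')$ is $Z_a(q)Z_{a'}(q')$, up to a factor that depends only on $\beta$ and on $\nabla a\bmod1$ off $\mathcal R$.

The pairings split the multigraph into **strands**. Each strand is either a closed trail avoiding $\mathcal T$, or a trail that meets $\mathcal T$ exactly at its two ends. To *reverse* a strand, move each of its arrows from $A$ to $A'$ or from $A'$ to $A$, and keep the pairings. This preserves the weight. If the strand has flow $s$, it replaces $(g,g')$ by $(g-s,g'+s)$.

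**Lemma 4.1.** *Let $q=q_{xy}$.*

*(i) For every shift $a$, we have $Z_a(q)Z_a(-q)\le Z_a(0)^2$.*

*(ii) If $x,y\in\mathcal T$, then in the normalised measure on configurations with zero sources,*
$$\mathbb P[\text{a strand joins }x\text{ and }y]\le\frac{Z_a(q)Z_{a'}(-q)+Z_a(-q)Z_{a'}(q)}{Z_a(0)Z_{a'}(0)} .$$

**Proof.** Consider all configurations with sources $(jq,-jq)$, for $j\in\mathbb Z$. Group them into classes by forgetting the directions of the strands that join $x$ and $y$. If there are $k$ such strands, the class has $2^k$ members of equal weight. Reversing a strand directed from $x$ to $y$ decreases $j$ by one.

For (i), take $a'=a$, $\mathcal R=\emptyset$ and $\mathcal T=\{x,y\}$. Since $d(g-g')=2jq$, exactly $k/2+j$ strands go from $x$ to $y$. The claim follows from $\binom k{k/2+1}\le\binom k{k/2}$.

For (ii), take a class with $k\ge1$ that contains a configuration with $j=0$. Let $i$ be the number of strands from $x$ to $y$ in that configuration. The class has $\binom ki$ members with $j=0$ and $\binom k{i\pm1}$ members with $j=\pm1$. Finally,
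$$\binom k{i-1}+\binom k{i+1}=\binom ki\Big(\frac i{k-i+1}+\frac{k-i}{i+1}\Big)\ge\binom ki\Big(\frac ik+\frac{k-i}k\Big)=\binom ki .\qquad∎$$

### 4.2. Distant rings are not joined by strands

Assume $\mathfrak m>0$ and put
$$W=\lceil12\,\mathfrak m^{-1}\log n\rceil,\qquad M=\lfloor n/W\rfloor .$$
For $I\subset[M]=\{1,\dots,M\}$, define
$$a_I(v)=\frac12\sum_{j\in I}\mathbf 1\{\|v\|_\infty\le n-jW\}.$$
Our example is $a_*=a_{[M]}$. Modulo $1$, it alternates between $0$ and $\frac12$ on annuli of width $W$.

Let **ring $j$** be the dual circuit through the faces with $\|f\|_\infty=n-jW+\frac12$. Take for $\mathcal T$ and $\mathcal R$ the faces and the edges of all the rings. Let $\mathbb P_I$ be the normalised measure on strand configurations with zero sources for the pair of shifts $(a_I,a_{I^c})$. Under $\mathbb P_I$ we have $g=\nabla\phi$ and $g'=\nabla\phi'$, where $\phi\sim\mathbb P^{a_I}$ and $\phi'\sim\mathbb P^{a_{I^c}}$ are independent. Both fields are symmetric, because their shifts lie in $\frac12\mathbb Z$.

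Let $\mathcal G$ be the event that no strand joins two different rings. On $\mathcal G$, let $s_j$ be the sum of the restriction of $g-g'$ to ring $j$ and the flows of the strands with ends on ring $j$.

The form $s_j$ is closed. Away from ring $j$ this follows from the pairings. At a face of ring $j$ it holds because $s_j=g-g'$ on all four edges. Write $s_j=\nabla D_j$. Then
$$\phi-\phi'=D_0+D_1+\dots+D_M,$$
where $\nabla D_0$ is the flow of the closed strands.

A straight path from $\partial\Lambda$ to the origin crosses ring $j$ once. The form $s_j$ takes values in $\mathbb Z+\frac12$ on that ring and in $\mathbb Z$ elsewhere. Hence
$$D_j(0)\in\mathbb Z+\tfrac12\qquad(1\le j\le M). \tag{4.1}$$

Now exchange the values of $g$ and $g'$ on ring $j$, and reverse all strands with ends on it. We call this the **swap at $j$**. It replaces $(g,g')$ by $(g-s_j,g'+s_j)$, so it keeps the sources equal to zero. It is a weight-preserving bijection from $\mathcal G$ for $I$ onto $\mathcal G$ for $I\triangle\{j\}$. It changes the sign of $D_j$, and it fixes $\phi+\phi'$ and all the other $D_i$.

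**Lemma 4.2.** *For every $I$, we have $\mathbb P_I[\mathcal G^c]\le\varepsilon:=16n^{-8}$.*

**Proof.** First take $I=[M]$, so that the second field is unshifted. The symmetry $g\mapsto-g$ and Lemma 4.1(i) give $Z_{a_*}(\pm q_{xy})\le Z_{a_*}(0)$. By Lemma 4.1(ii) and (2.4), two given faces on different rings are joined by a strand with probability at most $2e^{-\mathfrak mW}\le2n^{-12}$. There are at most $8n^4$ such pairs, which proves the claim for $I=[M]$.

By the swaps, $Z_{a_I}(0)Z_{a_{I^c}}(0)\,\mathbb P_I[\mathcal G]$ does not depend on $I$. Since $a_I\pm a_{I^c}\equiv a_*\pmod 1$, inequality (2.1) gives
$$Z_{a_I}(0)Z_{a_{I^c}}(0)\le Z_{a_*}(0)Z_0(0).$$
So $\mathbb P_I[\mathcal G]\ge\mathbb P_{[M]}[\mathcal G]$ for every $I$. ∎

### 4.3. Every ring contributes to the variance

Sample a configuration from $\mathbb P_{[M]}[\,\cdot\mid\mathcal G]$, and perform each swap independently with probability $\frac12$. The result has the law $\mathbb P_I[\,\cdot\mid\mathcal G]$ with $I$ uniform. The functions $D_1,\dots,D_M$ have been multiplied by independent uniform signs. By (4.1),
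$$2^{-M}\sum_I\mathbb E_I\big[(\phi(0)-\phi'(0))^2\,\big|\,\mathcal G\big]\ge \frac M4. \tag{4.2}$$

We bound the left side using $(\phi-\phi')^2=(\phi+\phi')^2-4\phi\phi'$. The law of $\phi+\phi'$ given $\mathcal G$ does not depend on $I$. Computing with $I=[M]$ and using (2.2),
$$\mathbb E_I\big[(\phi(0)+\phi'(0))^2\,\big|\,\mathcal G\big]\le\frac{\mathrm{Var}^{a_*}[\phi(0)]+\mathrm{Var}^{0}[\phi(0)]}{1-\varepsilon}\le\frac{2\,\mathrm{Var}^{a_*}[\phi(0)]}{1-\varepsilon}.$$
The two fields are independent and centred, so the Cauchy–Schwarz inequality gives
$$\big|\mathbb E_I[\phi(0)\phi'(0)\mathbf 1_{\mathcal G}]\big|=\big|\mathbb E_I[\phi(0)\phi'(0)\mathbf 1_{\mathcal G^c}]\big|\le V_n\sqrt\varepsilon .$$
Inserting both bounds into (4.2), and using $\varepsilon\le\frac1{16}$, we find
$$\frac{15}{64}M\le2\,\mathrm{Var}^{a_*}[\phi(0)]+16n^{-4}V_n. \tag{4.3}$$

In particular $V_n\ge M/13$. Since $\mathfrak m\le\beta/2$, we have $M+1\ge c\,\mathfrak mn/\log n$. Together with $V_n\ge\frac14$, this proves the lower bound in Theorem 1.2, including the case $\mathfrak m=0$.

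By Proposition 3.1, inequality (4.3) also gives $\mathrm{Var}^{a_*}[\phi(0)]\ge M/9-Cn^{-3}$. For fixed $\beta>\beta_c$, this proves the lower bound in Theorem 1.1(b) for large $n$. The remaining values of $n$ are covered by decreasing $c$. ∎

## 5. Delocalisation regime

We now prove the upper bound in Theorem 1.2. The argument applies at every $\beta$, and for $\mathfrak m=0$ it gives the upper bound in Theorem 1.1(a).

### 5.1. Gradients are at most logarithmic for every shift

**Lemma 5.1.** *For every shift $a$, edge $e$ and $r\ge0$,*
$$\mathbb P^a\big[|\nabla\phi(e)|\ge C_0\log n+r\big]\le2e^{-\beta r^2/2}.$$

**Proof.** Let $k$ be an integer function vanishing on $\partial\Lambda$. The change of variables $\phi\mapsto\phi-k$ gives
$$\mathbb E^a\exp\Big(\beta\langle\nabla\phi,\nabla k\rangle-\frac\beta2\|\nabla k\|^2\Big)=1 .$$

For a real function $v$ vanishing on $\partial\Lambda$, take $k=\lfloor v+U\rfloor$, where $U$ is a single uniform variable on $[0,1)$. On each edge, $\nabla k$ has mean $\nabla v$ and is one of the two integers nearest to $\nabla v$. Its variance is therefore at most $|\nabla v|$. Jensen's inequality in $U$ yields
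$$\mathbb E^a e^{\beta\langle\nabla\phi,\nabla v\rangle}\le\exp\Big(\frac\beta2\|\nabla v\|^2+\frac\beta2\|\nabla v\|_1\Big).$$
Choose $v=\pm rv_e$, and apply (2.6) and Markov's inequality. ∎

We fix
$$H=\lceil C_1\log n\rceil,\qquad K=20H,$$
where $C_1>C_0$ depends only on $J$ and is large enough that, for all $n\geq 2$,
$$8n^2\Big(4e^{-\beta(H-C_0\log n)^2/2}+e^{-\beta H^2/4}\Big)\le\frac12. \tag{5.1}$$

### 5.2. The difference of two fields splits into bands

For forms $g,g'\equiv\nabla a\pmod1$, put $\Sigma=g+g'$ and $\delta=g-g'$. Given $\Sigma$, the form $\delta$ ranges over the integer forms with a prescribed parity on each edge. The Gaussian weight of the pair is $e^{-\beta\|\Sigma\|^2/4}e^{-\beta\|\delta\|^2/4}$.

Let $\nu$ be the probability measure on $[0,\infty)$ with $\nu([t,\infty))=e^{-\beta t^2/4}$. Attach a variable $\ell_e$ to each edge that does not run along $\partial\Lambda$, and put $\ell_e=0$ on the other edges. The measure
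$$\mathbb M(g,g',d\ell)=e^{-\beta\|\Sigma\|^2/4}\prod_e\mathbf 1\{|\delta(e)|\le\ell_e\}\,\nu(d\ell_e) \tag{5.2}$$
has the Gaussian weight as its marginal. For fixed $(\Sigma,\ell)$, all allowed $\delta$ have the same weight.

Let $L\ge1$ be an integer. An **$L$-configuration** is a pair $(\delta,\ell)$ in which $\delta$ is an integer form, $d\delta$ takes values in $2L\mathbb Z$, and $|\delta(e)|\le\ell_e<L$ for all $e$. There is then a unique $D:\Lambda\to\mathbb Z/2L\mathbb Z$ that vanishes on $\partial\Lambda$ and has gradient $\delta$ modulo $2L$.

For an edge $uv$, let $i\in\mathbb Z$ represent $D(u)$ and put $j=i+\delta(uv)$. The edge is **cut** if
$$|i-k|+|j-k|\le\ell_{uv}\quad\text{for some }k\in L\mathbb Z .$$
Such a $k$ is unique, because $\ell_{uv}<L$. We subdivide each cut edge by a *midpoint* with value $k$. Its two half-edges carry the increments $k-i$ and $j-k$.

A **band** is a connected component of $\Lambda$ for the uncut edges. It owns its uncut edges and the half-edges at its vertices. For a band $b$, let $\delta_b$ be the form obtained by keeping the increments that $b$ owns and replacing the others by zero. Thus $\delta=\sum_b\delta_b$.

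If an edge is uncut, no multiple of $L$ lies in the closed interval between $i$ and $j$. There are therefore three kinds of bands:

- single vertices with $D\in\{0,L\}$, for which $\delta_b=0$;
- bands on which $D\in(0,L)$;
- bands on which $D\in(L,2L)$, which we call *upper*.

A face $f$ is **regular** if $\sum_{e\in f}\ell_e<2L$.

**Lemma 5.2.** *Let $(\delta,\ell)$ be an $L$-configuration.*

*(i) For each band $b$, the function $d\delta_b$ takes values in $L\mathbb Z$ and vanishes on regular faces.*

*(ii) For a set $B$ of bands, let $\tilde\delta=\delta-2\sum_{b\in B}\delta_b$. Then $(\tilde\delta,\ell)$ is an $L$-configuration with the same bands. Moreover $\tilde\delta_b=-\delta_b$ for $b\in B$, and $\tilde\delta_b=\delta_b$ for $b\notin B$.*

**Proof.** (i) On a regular face, $|d\delta|<2L$ and hence $d\delta=0$. If a face $f$ has no cut edge, then $d\delta_b(f)$ equals $d\delta(f)$ or $0$, and the claim holds at $f$.

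Otherwise, the midpoints divide the boundary of $f$ into arcs, each owned by one band. The total increment along each arc is a multiple of $L$. On a regular face these increments sum to zero, and their absolute values sum to less than $2L$. So they all vanish.

(ii) The definition of a cut gives $|\tilde\delta|\le\ell$, and (i) gives $d\tilde\delta\in2L\mathbb Z$. Since $k\equiv-k\pmod{2L}$ at every midpoint, the function associated with $\tilde\delta$ is $-D$ on the bands of $B$ and $D$ elsewhere.

On an uncut edge, the pair $(i,j)$ is either unchanged or negated, so the edge remains uncut. On a cut edge, each of $i,j$ is either unchanged or reflected about $k$. The edge therefore remains cut at $k$, and its half-increments change sign as stated. ∎

### 5.3. Two samples stay close along a path with a not too small probability

Let $\mathbb Q$ be the law $\mathbb P^a$ conditioned on $\|\nabla\phi\|_\infty\le K$. Put $R=(r_0+5)K$. For a pair $(\phi,\phi')$, define
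$$\mathcal E=\{\text{there is a path from }0\text{ to }\partial\Lambda\text{ along which }|\phi-\phi'|\le R\}.$$

**Proposition 5.3.** *If $n\ge2r_0+1$, then for every shift $a$,*
$$\mathbb Q\otimes\mathbb Q[\mathcal E]\ge\frac1{32}\Big(\frac{e^{-\mathfrak mn}}{8n}\Big)^{2K^2}.$$

**Proof.** Let $x$ be the face with centre $(\frac12,\frac12)$. By (2.5), there is a face $y$ with $\|y-x\|_\infty=n-1-r_0$ and $G_{\Lambda^*}(x,y)\ge e^{-\mathfrak mn}/(8n)$. Lemma 2.1 applies to this pair. Every corner of $y$ is within $r_0+2$ steps of $\partial\Lambda$. Write $q=q_{xy}$.

*Step 1: typical configurations with vortices.* Restrict $\mathbb M$ to $\{dg=Kq,\ dg'=-Kq\}$. The total mass is $Z_a(Kq)Z_a(-Kq)$.

The form $g-K\iota$ is closed, hence orthogonal to $\iota$. Under the normalised measure it is therefore the gradient of a shifted IV-GFF, for some shift. The same is true of $g'+K\iota$. Given $(g,g')$, the event $\ell_e>|\delta(e)|+H$ has probability at most $e^{-\beta H^2/4}$. By Lemma 5.1 and (5.1), at least half of the mass lies in the event
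$$\mathcal A=\{\,|g-K\iota|\le H,\ \ |g'+K\iota|\le H,\ \ \ell\le|\delta|+H\ \text{ on every edge}\,\}.$$

On $\mathcal A$ we have $|\Sigma|\le2H$ and $\ell\le2K|\iota|+3H$. Lemma 2.1 gives $\ell_e\le0.75K$ on every edge, and $\sum_{e\in f}\ell_e\le1.8K$ for $f\ne x,y$. Since $d\delta=2Kq$, the pair $(\delta,\ell)$ is a $K$-configuration in which all faces other than $x,y$ are regular.

*Step 2: removing the vortices.* Let $B$ be the set of upper bands that contain a corner of $x$, and put $\delta_B=\sum_{b\in B}\delta_b$. We claim that $d\delta_B(x)=K$.

Follow the subdivided boundary of $x$ and lift $D$ to integers along it. The lift gains $2K$ in one turn, and each step stays within an interval $[jK,(j+1)K]$. The increments of $\delta_B$ are those of $\tau$ composed with the lift, where
$$\tau(t)=\int_0^t\mathbf 1\{u\in(K,2K)+2K\mathbb Z\}\,du .$$
Since $\tau(t+2K)-\tau(t)=K$, the claim follows.

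By Lemma 5.2(i), $d\delta_B$ vanishes off $\{x,y\}$. Its values sum to zero, so $d\delta_B=Kq$. The forms $g-\delta_B$ and $g'+\delta_B$ are thus closed. They are the gradients of two functions $\phi,\phi'\in a+\mathbb Z^\Lambda$ that vanish on $\partial\Lambda$.

By Lemma 5.2(ii), this map preserves $\Sigma$, $\ell$ and the weight (5.2). It also preserves the bands. A preimage is therefore determined by a set of bands at the four corners of $x$, so the map is at most $16$-to-one.

*Step 3: the image lies in $\mathcal E$.* Both new gradients are bounded by $(|\Sigma|+\ell)/2\le K$. Also $|\nabla(\phi-\phi')|\le\ell<K$.

Some $b\in B$ has $d\delta_b(x)\ne0$. Then $d\delta_b(y)\neq0$, so $b$ contains corners of both $x$ and $y$. As $b$ is a band of the new configuration, $\phi-\phi'$ varies by less than $K$ on it.

Go from $\partial\Lambda$ to a corner of $y$ in $b$, using at most $r_0+2$ edges. Continue inside $b$ to a corner of $x$, and reach the origin in at most two more steps. Along this path $|\phi-\phi'|\le R$.

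We have shown that
$$\tfrac12Z_a(Kq)Z_a(-Kq)\le16\,Z_a(0)^2\ \mathbb P^a\otimes\mathbb P^a\big[\mathcal E,\ \|\nabla\phi\|_\infty\le K,\ \|\nabla\phi'\|_\infty\le K\big].$$
The last probability is at most $\mathbb Q\otimes\mathbb Q[\mathcal E]$. Inequality (2.3) completes the proof. ∎

### 5.4. A large variance makes such a path unlikely

**Proposition 5.4.** *Let $\sigma^2$ be the variance of $\phi(0)$ under $\mathbb Q$, and let $L=R+5K$. Then*
$$\mathbb Q\otimes\mathbb Q[\mathcal E]\le2\exp\Big(-\frac{\sigma^2}{8L^2}\Big).$$

**Proof.** *Step 1: independent signs.* Sample $(\phi,\phi')$ from $\mathbb Q\otimes\mathbb Q$, and add the variables $\ell$ as in (5.2). The conditioning on both gradients is equivalent to $|\Sigma|+|\delta|\le2K$. Put $\ell'=\min(\ell,2K-|\Sigma|)$.

Given $(\Sigma,\ell)$, the form $\delta$ is uniform among the closed integer forms of the prescribed parity with $|\delta|\le\ell'$. Since $\ell'\le2K$ and $L>4K$, the pair $(\delta,\ell')$ is an $L$-configuration and all faces are regular.

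Here we may take for $D$ the integer function $\phi-\phi'$. By Lemma 5.2(i), $\delta_b=\nabla D_b$ for a function $D_b$ vanishing on $\partial\Lambda$, and $D=\sum_bD_b$. By Lemma 5.2(ii), changing the signs of the $D_b$ is a group action that preserves the conditional law. Given $(\Sigma,\ell)$ and the orbit of $D$, these signs are thus independent and uniform.

We need two properties of the $D_b$. Extend them to the midpoints by using the half-increments.

First, $|D_b|\le L$. Let $\bar b$ be the band together with its half-edges and their midpoints. On $\bar b$, the function $D_b-D$ is constant, and $D$ stays in an interval of length $L$. Every other vertex is joined to $\bar b$ by a path along which $D_b$ is constant. So the range of $D_b$ has diameter at most $L$, and it contains $0$.

Second, on $\mathcal E$ at most one band has $D_b(0)\ne0$. A midpoint on the path given by $\mathcal E$ has a value in $L\mathbb Z$ of modulus at most $R+2K<L$, so this value is $0$. Split the path at its midpoints. Each piece is owned by one band. Each has total increment zero, except possibly the piece that ends at the origin.

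*Step 2: the Laplace transform.* Let $\Phi(z)=\mathbb E_{\mathbb Q}[e^{z\phi(0)}]$. The sum $\phi+\phi'$ is determined by $\Sigma$, so averaging over the signs gives, for real $s,t$,
$$|\Phi(s+it)|^2=\mathbb E\Big[e^{s(\phi(0)+\phi'(0))}\prod_b\cos\big(tD_b(0)\big)\Big]. \tag{5.3}$$

Put $t_0=\pi/(2L)$. For $0\le t<t_0$, all the cosines are positive and nonincreasing in $t$. Hence $F=\log\Phi$ is holomorphic on the strip $|\mathrm{Im}\,z|<t_0$, and
$$\mathrm{Im}\,F'(s+it)=-\partial_t\log|\Phi(s+it)|\ge0\qquad(0\le t<t_0).$$

Write $F'(z)=\sum_{k\ge0}c_kz^k$. The coefficients are real, and $c_1=\sigma^2$. For $\rho<t_0$ and $k\ge1$,
$$c_k\rho^k=\frac2\pi\int_0^\pi\mathrm{Im}\,F'(\rho e^{i\theta})\sin(k\theta)\,d\theta .$$
Using $|\sin k\theta|\le k\sin\theta$ and letting $\rho\uparrow t_0$, we get $|c_k|\le k\sigma^2t_0^{1-k}$. For $0\le t\le t_0/3$ it follows that
$$\mathrm{Im}\,F'(it)\ge\sigma^2t\Big(1-\sum_{k\ge3\text{ odd}}k\,3^{1-k}\Big)=\frac{19}{32}\,\sigma^2t\ge\frac{\sigma^2t}2 .$$
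Integrating gives $|\Phi(it)|^2\le e^{-\sigma^2t^2/2}$ in this range.

*Step 3: comparison.* Take $s=0$ and $t=\pi/(6L)$ in (5.3). The product of cosines is always nonnegative. By Step 1, it is at least $\cos(\pi/6)\ge\frac12$ on $\mathcal E$. Thus
$$\tfrac12\,\mathbb Q\otimes\mathbb Q[\mathcal E]\le \exp\Big(-\frac{\pi^2\sigma^2}{72L^2}\Big),$$
and $\pi^2/72>1/8$. ∎

### 5.5. Proof of the upper bound in Theorem 1.2

For $n\le2r_0$, Proposition 3.1 suffices. For larger $n$, Propositions 5.3 and 5.4 give
$$\sigma^2\le8L^2\Big(\log64+2K^2\big(\mathfrak mn+\log(8n)\big)\Big)\le C(\log n)^4(\mathfrak mn+\log n).$$

It remains to remove the conditioning. Let $X=\|\nabla\phi\|_\infty$ and $\mu=\mathbb E_{\mathbb Q}[\phi(0)]$. Then $|\phi(0)|\le nX$ and $|\mu|\le nK$. By Lemma 5.1 and a union bound over edges,
$$\mathrm{Var}^a[\phi(0)]\le\mathbb E^a[(\phi(0)-\mu)^2]\le\sigma^2+4n^2\,\mathbb E^a[X^2\mathbf 1_{X>K}]\le\sigma^2+C .$$
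No constant depends on $a$. This completes the proofs of Theorems 1.1 and 1.2. ∎

## 6. Conjectures on the exact order of $V_n$

Our bounds leave a logarithmic gap in each phase. The two statements below are not proved, and the reasons given for them are heuristic.

**Conjecture 1.** *If $\beta\le\beta_c$, then $V_n(\beta)\le C(\beta)\log n$.*

The four extra logarithms in Theorem 1.1(a) come from the factor $K^2L^2$. We chose these parameters so that every face away from the vortices is regular. For a large constant $K$, irregular faces should be sparse enough not to affect the macroscopic bands.

**Conjecture 2.** *If $\beta>\beta_c$, then $V_n(\beta)\sim\dfrac{\mathfrak m(\beta)}4\,\dfrac n{\log n}$.*

Two rings at distance $W$ can exchange a unit step at a cost of about $e^{-\mathfrak mW}$, and they have of order $n$ places to do so. Their signs should therefore stay independent only when $W$ exceeds roughly $\mathfrak m^{-1}\log n$. Each independent ring contributes $\frac14$. A similar tunnelling mechanism lies behind the log-Hölder continuity of the density of states in one dimension [CS]. Conjecture 2 would imply that the linear growth proposed in [GS, Remark 1.9] does not occur at any fixed $\beta$.
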